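\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Moduli of Continuity for Variable-Order\\
Mat\'ern Fields over Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mat\'ern field of smooth variable order $m$ on the $d$-dimensional torus has
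H\"older exponent $H(x)=m(x)-d/2$ wherever this number is positive. We replace
the exponent by an almost sure asymptotic formula for the modulus of
continuity, with its constant, on every closed Riemannian manifold. For
$m\in C^{n,1}$ the formula gives the largest increment of lag at most $r$ of an
$n$-th derivative in a slowly shrinking ball about $x$. As $r\to0$ it holds
uniformly over all points with $n<H(x)\le n+1+o(1)$. For $m\in C^{n,\alpha}$
with $\alpha<1$ it holds where $n<H(x)\le n+\alpha$. The null set does not
depend on $m$. In a layer of width of order $1/\log(1/r)$ above each integer
value of $H$, the classical formula of L\'evy type is wrong, and we compute the
two crossover functions that correct it. We also find the exact rate of blow-up
at the existence threshold $H=0$. Finally, for smooth deterministic $m$ and
$1\le p<\infty$, we show that the field lies in $L^p(V)$ if and only if $H>0$
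almost everywhere on $V$ and $H^{-p/2}$ is integrable there.
\end{abstract}

\section{Introduction}\label{sec:intro}

Spatial data are often rough in one region and smooth in another, and many of
them are collected on curved domains. The Mat\'ern model extends to such domains
through its description by a stochastic partial differential equation
\cite{LRL}, and versions with spatially varying smoothness are now being
analysed and fitted to climate data \cite{R1,R2}. Once smoothness is a function
of position, it may pass through the values at which the field gains a
derivative or stops being a function. We describe the sample paths up to and
across these transitions.

Our starting point is the theorem of Escobar \cite{Esc} on the field obtained by
applying the symbol $(\kappa^2+4\pi^2|k|^2)^{-m(x)/2}$ to white noise on
$\TT^d$, with $m$ smooth. Put $H=m-d/2$. On an open set $V$ whose closure lies in
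$\{H>0\}$, the paths are locally H\"older of every order below $\inf_VH$ and of
no order above it. If $\sup_VH<0$, they are not in $L^2(V)$. That theorem gives
no modulus of continuity and does not describe the paths at $\{H=0\}$. Its
extension to closed manifolds is proposed in \cite{Esc} as a further problem.

The closest sharper results are those of Benassi, Jaffard and Roux \cite{BJR} in
Euclidean space. They found the exact uniform modulus of elliptic Gaussian
fields of fixed order, integer smoothness included. They did the same for
multifractional Brownian motion (see also \cite{PLV}) when the Hurst function
stays in a compact part of $(0,1)$ and is H\"older of an order exceeding its
maximum. These laws have L\'evy's form: the largest increment of lag $r$ is
\begin{equation}\label{eq:levy}
 \sqrt{2d\log(1/r)}\;\times\;\text{(largest standard deviation of such an increment)}.
\end{equation}
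Later work treats random Hurst functions \cite{AT}, irregular ones
\cite{HLV,Bal} and slow points \cite{EL}. Lee and Zhang \cite{LZ} obtain exact
moduli, with bounds on the constant, for variograms comparable to fixed
regularly varying functions. For constant order, H\"older exponents on manifolds
are in \cite{Gel,DKS} and moduli on the sphere are in \cite{LMX}. We know of no
earlier exact modulus that is uniform as the exponent approaches $0$ or crosses
an integer.

Our main result, Theorem~\ref{thm:main}, is such a uniform law. It holds on any
closed manifold, for derivatives of any order $n$, and on a single event for all
order functions in $C^{n,1}$. It also covers $m\in C^{n,\alpha}$ at points where
$H\le n+\alpha$. Uniformity changes the answer. Where $H=n+b/\log(1/r)$ with
$b>0$, formula \eqref{eq:levy} for a nondegenerate $n$-th derivative must be
multiplied by
\begin{equation}\label{eq:factorA}
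 \frac{2\cosh\tau}{\sqrt b}>1,\qquad\text{where }\tau>0\text{ solves }e^{2\tau}-1-2\tau=b .
\end{equation}
Where $H=n+1+b/\log(1/r)$ with $b>0$, it must be multiplied by
\begin{equation}\label{eq:factorC}
 \Bigl(\frac2b\tanh\frac b2\Bigr)^{1/2}<1 .
\end{equation}
The same theorem shows that the field blows up like an explicit multiple of
$1/H$ at every boundary point of $\{H>0\}$. A second result,
Theorem~\ref{thm:threshold}, decides for smooth $m$ on which open sets the field
is an $L^p$ function or a measure. Together they contain all three parts of the
pointwise regularity theorem of \cite{Esc}.

Two borrowed ideas shape the proof. We treat the order as an additional variable
of one random field, as Ayache and Taqqu do in \cite{AT}. We also compare
increments with Gaussian fields on trees whose variance depends on the
generation. Maxima of such fields are understood through the generalized random
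energy model \cite{CCP,BK,FZ}; see \cite{AO} for a counterpart for the free
field. The link between elliptic fields and hierarchical models goes back to
\cite{Ben,BJR}, and logarithmic correlations at $H=0$ appear in \cite{NR}. The
function \eqref{eq:factorA} arises because the two endpoints of an increment
share all scales coarser than $r$ and explore separate trees at finer scales.

Section~\ref{sec:prelim} introduces the fields, the gauge function and the
Gaussian inequalities we need. Section~\ref{sec:constant} proves the modulus for
constant order, uniformly in that order. The main results are in
Section~\ref{sec:variable}, and Section~\ref{sec:check} evaluates the constants
for familiar fields. The appendix supplies the kernel estimates, the lemmas on
chaining and on trees, and the computation of the expected modulus.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the Mat\'ern family}

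Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge1$.
We write $B(x,\rho)$ for its closed balls and
\[
 \omega(f;E,r)=\sup\{|f(y)-f(z)|:\ y,z\in E,\ \dist(y,z)\le r\}.
\]
Positive constants $c,C$ need not be the same at each occurrence.

Fix $\kappa>0$ and a real orthonormal basis $(e_j)$ of $L^2(M)$ with
$(\kappa^2-\Delta)e_j=\lambda_j^2e_j$ and $\kappa=\lambda_0\le\lambda_1\le\cdots$.
White noise is $\sum_jW_je_j$, with independent standard normal $W_j$. The
Mat\'ern field of smoothness $s>0$ driven by this noise is
\begin{equation}\label{eq:X}
 X_s=\sum_jW_j\,\lambda_j^{-s-d/2}\,e_j .
\end{equation}

Throughout, $n\ge0$ is an integer and $D$ is a differential operator of order at
most $n$ with smooth real coefficients. The basic case is $n=0$, $D=I$. If
$D=\sum_{|\beta|\le n}c_\beta\partial^\beta$ in normal coordinates at $x$, put
$P_x(\xi)=\sum_{|\beta|=n}c_\beta(x)\xi^\beta$. We set
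\begin{equation}\label{eq:a}
 f_\theta=DX_{n+\theta},\qquad
 a(x,\theta)=\Bigl((2\pi)^{-d}\max_{|e|=1}\int_{S^{d-1}}P_x(\xi)^2\,|e\cdot\xi|^{2\theta}\,d\xi\Bigr)^{1/2}.
\end{equation}
Here $d\xi$ is surface measure, or counting measure if $d=1$. The function $a$
is continuous on $M\times[0,\infty)$ and vanishes only where $P_x\equiv0$.

Local orthonormal frames and a partition of unity of the form $\sum\chi_i^2=1$
give finitely many smooth vector fields $V_j$ with
$v=\sum_j\langle v,V_j\rangle V_j$ for every tangent vector $v$. We fix such a
family.

\subsection{The gauge function}

\begin{definition}[Depth and gauge]\label{def:gauge}
Let $\theta>0$, $0<r\le e^{-2}$ and $L=\log(1/r)$. The \emph{depth} is
\[
 T=T(\theta,r)=\begin{cases}\max\{L,1/\theta\},&\theta\le1,\\
 \min\{L,1/(\theta-1)\},&\theta>1.\end{cases}
\]
For $b\ge0$ let $\tau(b)\ge0$ solve $e^{2\tau}-1-2\tau=b$. The \emph{gauge} is
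\[
 \Omega=\Omega(\theta,r)=\sqrt{2d}\times
 \begin{cases}
 2\cosh\tau(\theta L)\,
 \Bigl(\dfrac{\pi\,(r^{2\theta}-\theta r^2)}{\theta\,\Gamma(1+2\theta)\sin\pi\theta}\Bigr)^{1/2},&\theta<1,\\[10pt]
 r\displaystyle\int_0^Le^{-(\theta-1)t}\,dt,&\theta\ge1.
 \end{cases}
\]
\end{definition}

The depth counts the logarithmic scales that contribute to an extreme increment.
The limit $T\to\infty$ covers $r\to0$ with $\theta\le1+o(1)$, and it covers
$\theta\to0$ with $r$ arbitrary. If $T\ge2$, then $1/T\le\theta\le3/2$.

Standard deviations of increments will be measured by the function $\psi_\theta$,
where
\begin{equation}\label{eq:psi}
 \psi_\theta(r)^2=\int_0^1\ell^{2\theta}\min\Bigl\{1,\frac{r^2}{\ell^2}\Bigr\}\frac{d\ell}{\ell}
 =\frac{r^{2\theta}}{2\theta}+r^2\int_0^Le^{2(1-\theta)t}\,dt .
\end{equation}
The first expression is used for all $r>0$ and equals the second for $r\le1$. It
shows that $\psi_\theta(r)$ is nondecreasing in $r$, while $\psi_\theta(r)/r$ and
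$\psi_\theta(r)/r^\theta$ are nonincreasing.

\begin{lemma}[Properties of the gauge]\label{lem:gauge}\leavevmode
\begin{enumerate}
\item[(i)] Uniformly for $0<\theta\le3/2$, $r\le e^{-2}$ and $s\ge0$,
\[
 \Omega\asymp\psi_\theta(r)\sqrt T,\qquad \psi_\theta(r)^2\ge cTr^2,\qquad
 \psi_\theta(re^{-s})\le Ce^{-\theta s/2}\psi_\theta(r).
\]
\item[(ii)] Every sequence $(\theta,r)$ with $T\to\infty$ has a subsequence in one
of four regimes:
\[
\begin{array}{lll}
 \textup{(A)}&\theta\to0,\ \theta L\to b\in[0,\infty):&
   \Omega\sim2\sqrt{2d}\,\theta^{-1}e^{-b}\cosh\tau(b);\\[4pt]
 \textup{(B)}&\theta L\to\infty,\ (1-\theta)L\to\infty:&
   \Omega^2\sim2dL\,\pi r^{2\theta}/(\Gamma(1+2\theta)\sin\pi\theta);\\[4pt]
 \textup{(C)}&L\to\infty,\ (\theta-1)L\to b\in\RR:&
   \Omega\sim\sqrt{2d}\,rL\,\chi(b);\\[4pt]
 \textup{(D)}&\theta\to1,\ (\theta-1)L\to\infty:&
   \Omega\sim\sqrt{2d}\,r/(\theta-1).
\end{array}
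\]
Here $\chi(b)=\int_0^1e^{-bs}ds$ for $b\ge0$ and
$\chi(b)=(\int_0^1e^{-2bs}ds)^{1/2}$ for $b\le0$. Regime \textup{(D)} does not
occur if $L=O(T)$.
\item[(iii)] If $T\to\infty$, $\theta'-\theta=o(1/T)$ and $r'\sim r$, then
$T(\theta',r')\sim T$ and $\Omega(\theta',r')\sim\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta<1$ we have
$\psi_\theta(r)^2=(r^{2\theta}-\theta r^2)/(2\theta(1-\theta))$, and
$4\cosh^2\tau(b)\asymp1+b$. For $\theta\ge1$ we have
$\psi_\theta(r)^2\asymp r^2T$ and $\Omega\asymp rT$. With \eqref{eq:psi} this gives
the first two claims of (i). Next, $\psi_\theta(r)^2r^{-2\min\{\theta,1\}}$ is at
least $1/(2\theta)$, and its derivative in $L$ lies in $[0,1]$. Hence
\[
 \psi_\theta(re^{-s})^2/\psi_\theta(r)^2\le e^{-2s\min\{\theta,1\}}(1+2\theta s)\le Ce^{-\theta s}.
\]

For (ii), pass to a subsequence on which $\theta L$ and $(\theta-1)L$ converge in
$[-\infty,\infty]$. The formulas follow from Definition~\ref{def:gauge}, since
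$4\cosh^2\tau(b)\sim b$ as $b\to\infty$. In the four regimes $T$ is asymptotic to
$\max\{1,b\}/\theta$, $L$, $L/\max\{1,b\}$ and $1/(\theta-1)$ respectively. The
perturbation in (iii) therefore preserves the regime and the value of $b$, and
changes each formula by a factor $1+o(1)$.
\end{proof}

\subsection{Gaussian inequalities}

We use the following standard facts; see \cite[Ch.~5]{BLM} and
\cite[Chs.~3--4]{LT}. All Gaussian families are centred and separable.

\begin{enumerate}
\item[(G1)] Let $S_1,\dots,S_N$ be almost surely finite suprema of Gaussian families
with variances at most $\sigma^2$. Then $\E e^{t(S_i-\E S_i)}\le e^{t^2\sigma^2/2}$
for real $t$. In particular $\PP(|S_i-\E S_i|\ge v)\le2e^{-v^2/2\sigma^2}$ and
$\E\max_iS_i\le\max_i\E S_i+\sigma\sqrt{2\log N}$. The expected maximum of $N$
independent standard normal variables is asymptotic to $\sqrt{2\log N}$.

\item[(G2)] Let $Y,Z$ be Gaussian vectors in $\RR^N$ with
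$\E(Y_i-Y_j)^2\le\E(Z_i-Z_j)^2+\eps$ for all $i,j$, and write $\osc=\max-\min$. If
$\eps=0$, then $\E\Phi(\osc Y)\le\E\Phi(\osc Z)$ for every nonnegative, convex,
increasing $\Phi$ \cite[Theorem~3.15]{LT}. The general case reduces to this one on
adding independent $N(0,\eps/2)$ variables to the $Z_i$. Since $\E\osc=2\E\max$,
it follows that (compare \cite{Cha})
\[
 \E\max Y\le\E\max Z+\sqrt{\eps\log N}.
\]

\item[(G3)] Let $\sum W_jv_j$ converge almost surely in a separable Banach space, let
$\|\cdot\|$ be a continuous seminorm, and let $c_j\in[-1,1]$. Then
$(\E\|\sum c_jW_jv_j\|^p)^{1/p}\le C_p\,\E\|\sum W_jv_j\|$ for $1\le p<\infty$.

\item[(G4)] The supremum of the absolute values of a countable Gaussian family is
either almost surely infinite or has finite moments of all orders.
\end{enumerate}

\section{Regularity of Mat\'ern Processes, Uniformly in the Order}\label{sec:constant}

We first record how the family \eqref{eq:X} depends on its parameter.

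\begin{lemma}[Dependence on the order]\label{lem:order}
Almost surely, for every $n$, the series \eqref{eq:X} converges in $C^n(M)$ locally
uniformly in $s>n$, and $s\mapsto X_s$ is analytic from $(n,\infty)$ to $C^n(M)$.
Given $n$ and $D$, there is an almost surely finite random $C$ such that
\begin{align}
 \|\partial_\theta X_{n+\theta}\|_{C^n}&\le C\theta^{-9/4}
   &&\text{for }0<\theta\le2,\label{eq:d1}\\
 \omega(\partial_\theta f_\theta;M,r)&\le CT^{5/4}\,\Omega(\theta,r)
   &&\text{for }r\le\tfrac1{10}\text{ and }T\ge C.\label{eq:d2}
\end{align}
\end{lemma}

The constants in our theorems come from the next statement.

\begin{proposition}[Expected modulus]\label{prop:mean}
Along any sequence $(x,\theta,r,\rho)$ with $r\le1/9$, $T\to\infty$, $L=O(T)$,
$\rho\to0$ and $\log(1/\rho)=o(T)$,
\[
 \E\,\omega\bigl(f_\theta;B(x,\rho),r\bigr)=\bigl(a(x,\theta)+o(1)\bigr)\,\Omega(\theta,r).
\]
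\end{proposition}

These two results are proved in Appendices~\ref{app:order} and~\ref{app:mean}. We
now turn them into a statement about paths.

\begin{theorem}[Modulus for all constant orders at once]\label{thm:constant}
Fix $n$ and $D$. Almost surely, for every $q\ge2$,
\begin{equation}\label{eq:constant}
 \frac{\omega(f_\theta;B(x,T^{-q}),r)}{\Omega(\theta,r)}-a(x,\theta)\longrightarrow0
 \qquad(T\to\infty),
\end{equation}
uniformly in $x\in M$, $\theta>0$ and $0<r\le1/10$. Moreover, uniformly in $x$,
\begin{equation}\label{eq:onesided}
 \theta\max_{B(x,\theta^q)}(\pm f_\theta)\longrightarrow\sqrt{2d}\,a(x,0)\qquad(\theta\to0).
\end{equation}
\end{theorem}

\begin{proof}
The left sides are monotone in $q$, so we may fix an integer $q\ge2$. Fix also an
integer $K\ge1$.

\emph{Step 1: the range $L\le KT$.} Consider the triples $(x,\theta,r)$ in this range
with $N\le T<N+1$. Choose among them a subset that is $N^{-q-1}$-dense in the
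coordinates $(x,\theta,L)$ and whose cardinality is polynomial in $N$. To each
chosen triple $(x',\theta',r')$ attach
\[
 S^\pm=\omega\bigl(f_{\theta'};B(x',2^{\pm1}N^{-q}),r'e^{\pm1/N}\bigr),\qquad
 \Omega'=\Omega(\theta',r').
\]
Proposition~\ref{prop:mean} and Lemma~\ref{lem:gauge}(iii) give
$\E S^\pm=(a(x',\theta')+o(1))\Omega'$, uniformly as $N\to\infty$. By
Lemmas~\ref{lem:kernel}(a) and~\ref{lem:gauge}(i), the increments in $S^\pm$ have
variance at most $C\Omega'^2/N$. Thus (G1) gives
\[
 \PP\bigl(|S^\pm-\E S^\pm|\ge N^{-1/4}\Omega'\bigr)\le2e^{-c\sqrt N}.
\]
By the Borel--Cantelli lemma, almost surely $S^\pm=(a(x',\theta')+o(1))\Omega'$
uniformly over the chosen triples.

Given any $(x,\theta,r)$, take a chosen triple within $N^{-q-1}$ of it. For large $N$,
\[
 S^-\le\omega\bigl(f_{\theta'};B(x,T^{-q}),r\bigr)\le S^+,\qquad
 \omega(f_\theta-f_{\theta'};M,r)\le CN^{-q-1}N^{5/4}\Omega,
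\]
the last bound by \eqref{eq:d2}. Since $\Omega'\sim\Omega$ and $a$ is uniformly
continuous on $M\times[0,3/2]$, this proves \eqref{eq:constant} in the present range.

For \eqref{eq:onesided} take $r=1/10$ and $\theta$ small, so that $T=1/\theta$ and
$\Omega\sim2\sqrt{2d}/\theta$. On a small ball $\omega$ is now the full oscillation,
whose mean is twice the mean of $\max(\pm f_\theta)$. Repeat the argument with these
maxima in place of $S^\pm$. The variances are $O(N)$ by Lemma~\ref{lem:kernel}(a),
and $\sup|f_\theta-f_{\theta'}|=o(1)$ by \eqref{eq:d1}, so \eqref{eq:onesided} follows.

\emph{Step 2: the range $L>KT$.} Here $\theta=1+1/T$ and $r<r_K:=e^{-KT}$. Apply
Step~1 to the operators $V_jD$, of order at most $n+1$, at the parameters
$(1/T,r_K)$. Their depth is $KT$, and $r_K\le(KT)^{-q}$ for large $T$. Hence,
for large $T$,
\[
 \eta:=\max_j\omega(V_jf_\theta;M,r_K)\le C\,\Omega(1/T,r_K)\le C\sqrt K\,e^{-K}T,
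\]
where $C$ is deterministic and does not depend on $K$.

Let $B=B(x,T^{-q})$, which is geodesically convex for large $T$, and let
$G=\max_B|\nabla f_\theta|$. We claim that
\begin{equation}\label{eq:gradient}
 (1-Cr_K)G-C\eta\le\omega(f_\theta;B,r)/r\le G\qquad(0<r\le r_K).
\end{equation}
The upper bound follows from convexity. For the lower bound, move a maximiser of
$|\nabla f_\theta|$ a distance at most $r_K$ towards $x$. This gives a point $y$ with
$B(y,r_K)\subset B$ and $|\nabla f_\theta(y)|\ge G-C\eta$. Let $\gamma$ be the unit
speed geodesic leaving $y$ in the direction of the gradient. Then
$(f_\theta\circ\gamma)'=\sum_jV_jf_\theta(\gamma)\langle V_j,\gamma'\rangle$ changes
by at most $C\eta+Cr_KG$ on $[0,r_K]$, which proves \eqref{eq:gradient}.

Since $T(\theta,r_K)=T$, Step~1 gives
\[
 \omega(f_\theta;B,r_K)/r_K=(a(x,\theta)+o(1))\sqrt{2d}\,T(1-e^{-K}).
\]
By \eqref{eq:gradient}, $G=O(T)$, and $\omega(f_\theta;B,r)/r$ differs from this
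quantity by at most $C\eta+o(T)$. Also $\Omega(\theta,r)/r$ lies between
$\sqrt{2d}\,T(1-e^{-K})$ and $\sqrt{2d}\,T$. So the left side of \eqref{eq:constant}
is at most $C\sqrt Ke^{-K}+o(1)$ in absolute value. Letting $K\to\infty$ completes
the proof.
\end{proof}

\section{Fields of Variable Order and Their Exact Modulus}\label{sec:variable}

\subsection{The field on a closed manifold}

\begin{definition}[Variable-order field]\label{def:u}
For a continuous function $m:M\to\RR$ put $H=m-d/2$ and $U_n=\{H>n\}$. The Mat\'ern
field of order $m$ is
\begin{equation}\label{eq:u}
 u(x)=\sum_jW_j\,\lambda_j^{-m(x)}e_j(x)=X_{H(x)}(x),\qquad x\in U_0 .
\end{equation}
\end{definition}

On $\TT^d$ the numbers $\lambda_j$ are the values of $(\kappa^2+4\pi^2|k|^2)^{1/2}$,
and $u$ is the field of \cite{Esc}. By Lemma~\ref{lem:order}, there is one event of
probability one on which \eqref{eq:u} converges locally uniformly in $U_0$ for
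every $m$.

\subsection{The modulus of continuity}

\begin{theorem}[Exact modulus across the thresholds]\label{thm:main}
Fix $n$ and $D$. On an event of probability one, the following holds for every
$\alpha\in(0,1]$, every $m\in C^{n,\alpha}(M)$ and every $q\ge2/\alpha$. The field $u$
is of class $C^n$ on $U_n$, and, with $\theta(x)=H(x)-n$:
\begin{enumerate}
\item[(i)] \textup{(Modulus.)} As $T=T(\theta(x),r)\to\infty$,
\begin{equation}\label{eq:main}
 \frac{\omega\bigl(Du;B(x,T^{-q}),r\bigr)}{\Omega(\theta(x),r)}-a(x,\theta(x))\longrightarrow0 .
\end{equation}
If $\alpha=1$, the convergence is uniform in $0<r\le1/10$ and $x\in U_n$. If
$\alpha<1$, it is uniform in $0<r\le1/10$ and in those $x\in U_n$ with
$\theta(x)\le\alpha$.
\item[(ii)] \textup{(Blow-up.)} At every $x_0\in\partial U_n$,
\[
 \limsup_{U_n\ni x\to x_0}\theta(x)\,Du(x)
 =-\liminf_{U_n\ni x\to x_0}\theta(x)\,Du(x)=\sqrt{2d}\,a(x_0,0).
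\]
\end{enumerate}
\end{theorem}

Since the event does not depend on $m$, the order function may be random and may
depend on the noise in any way.

\begin{proof}
We work on the event of Lemma~\ref{lem:order} and Theorem~\ref{thm:constant}.
Constants may depend on the sample, on $\alpha$ and on $m$. The function
$(y,s)\mapsto X_s(y)$ is $C^n$ on $M\times(n,\infty)$, so $u\in C^n(U_n)$. In each
chart of a finite atlas the chain rule gives
\begin{equation}\label{eq:chain}
 Du(y)=f_{\theta(y)}(y)+R(y),\qquad
 R(y)=\sum_{k\ge1,\ |\beta|+k\le n}c_{\beta k}(y)\,
 \bigl(\partial_y^\beta\partial_s^kX_s\bigr)(y)\Big|_{s=H(y)} .
\end{equation}
Each $c_{\beta k}$ is a polynomial, with smooth coefficients, in the derivatives of
$H$ of order at most $n$. It therefore belongs to $C^{0,\alpha}$.

Write $\theta=\theta(x)$ and $B=B(x,T^{-q})$. On $B$ we have
$|\theta(y)-\theta|\le CT^{-2}$, while $1/T\le\theta\le3/2$. For large $T$ it follows
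that $\theta/2\le\theta(y)\le2$ on $B$, and in particular $B\subset U_n$.

The sum $R$ is empty if $n=0$. If $n\ge1$, then $s\mapsto X_s$ is analytic with
values in $C^{n-1}$ near $[n,n+2]$. So derivatives of $X$ involving at most $n-1$
differentiations in $y$ are bounded on $M\times[n,n+2]$. One further differentiation
of a term $\partial_y^\beta\partial_s^kX_s$ in $R$ produces $n$ differentiations in
$y$ only when $k=1$, and then \eqref{eq:d1} applies. Thus $R$ is $\alpha$-H\"older on
$B$ with constant $C\theta^{-9/4}$.

For the first term in \eqref{eq:chain}, let $y,z\in B$ with $\dist(y,z)\le r$, and write
\[
 f_{\theta(y)}(y)-f_{\theta(z)}(z)
 =\bigl[f_{\theta(y)}(y)-f_{\theta(y)}(z)\bigr]+\bigl[f_{\theta(y)}(z)-f_{\theta(z)}(z)\bigr].
\]
By \eqref{eq:d2} and Lemma~\ref{lem:gauge}(iii), the first bracket differs from
$f_\theta(y)-f_\theta(z)$ by at most $CT^{-2}T^{5/4}\Omega$. By \eqref{eq:d1}, the
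second is at most $C\theta^{-9/4}\dist(y,z)^\alpha$ in absolute value. Altogether
\begin{equation}\label{eq:freeze}
 \omega(Du-f_\theta;B,r)\le CT^{-3/4}\Omega+C\theta^{-9/4}\min\{r,2T^{-q}\}^\alpha .
\end{equation}

We check that the last term is $O(T^{-1/2}\Omega)$. If $\theta\ge\alpha/8$, it is
$O(r^\alpha)$. Either $\theta\le\alpha$ or $\alpha=1$, and in both cases
$r^\alpha\le C\psi_\theta(r)\le CT^{-1/2}\Omega$. If $\theta<\alpha/8$, then
\[
 \min\{r,2T^{-q}\}^\alpha\le r^\theta(2T^{-q})^{7\alpha/8}\le Cr^\theta T^{-7/4},
 \qquad \theta^{-9/4}\le\theta^{-1}T^{5/4}.
\]
The term is then at most $CT^{-1/2}r^\theta/\theta$, and $r^\theta/\theta\le C\Omega$ by
\eqref{eq:psi} and Lemma~\ref{lem:gauge}(i). Now \eqref{eq:freeze} and
\eqref{eq:constant} give (i).

For (ii) let $x\to x_0$ within $U_n$, so that $\theta=\theta(x)\to0$. On
$B(x,\theta^q)$ we have $\theta(y)=\theta+O(\theta^2)$. Since $R$ is bounded,
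\eqref{eq:d1} gives $|Du-f_\theta|\le C\theta^{-1/4}$ there. By \eqref{eq:onesided},
\[
 \max_{y\in B(x,\theta^q)}\bigl(\pm\theta(y)Du(y)\bigr)\longrightarrow\sqrt{2d}\,a(x_0,0).
\]
These balls contain $x$, lie in $U_n$ and shrink to $x_0$, which proves (ii).
\end{proof}

\begin{remark}
The restriction $\theta(x)\le\alpha$ cannot be dropped, because a rough order function
passes its roughness to the field; compare \cite{HLV,Bal}. Take $n=0$, $D=I$ and
$H=H_0+\dist(\cdot,x)^\alpha$ with $\alpha<H_0<1$. Then
\[
 u(y)-u(x)=\bigl(\partial_sX_s(x)|_{s=H_0}+o(1)\bigr)\dist(y,x)^\alpha\qquad(y\to x).
\]
The coefficient is a nondegenerate Gaussian variable, and
$r^\alpha/\Omega(H_0,r)\to\infty$.
\end{remark}

\begin{corollary}[Fixed domains and H\"older classes]\label{cor:holder}
Fix $n$ and $D$. Almost surely the following statements hold.
\begin{enumerate}
\item[(i)] Let $m\in C^{n,1}(M)$, and let $E$ be $M$ or the closure of a nonempty open
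set with smooth boundary. If $\min_EH=n+\theta_*$ with $0<\theta_*\le1$, then
\[
 \lim_{r\to0}\frac{\omega(Du;E,r)}{\Omega(\theta_*,r)}
 =\max\{a(x,\theta_*):\ x\in E,\ H(x)=n+\theta_*\}.
\]
\item[(ii)] Let $m$ be smooth, $V\subset U_0$ open and $0<\gamma\le1$. Then
$u\in C^{n,\gamma}_{loc}(V)$ if and only if $H>n+\gamma$ at every point of $V$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{thm:main} with $\alpha=1$ and $q=2$. Let $x_*$ minimise $H$ on
$E$. There are points $x$ within $O(L^{-2})$ of $x_*$ with $B(x,L^{-2})\subset E$. For
small $r$ they satisfy $T=L$, and $\Omega(\theta(x),r)\sim\Omega(\theta_*,r)$. This
gives the lower bound in (i).

For the upper bound take a sequence $r\to0$ and pairs $(y,z)$ attaining
$\omega(Du;E,r)$. Along a subsequence, $y\to y_*$ and
$(\theta(y)-\theta_*)L\to b\in[0,\infty]$. If $\theta(y_*)>1$, then $Du$ is Lipschitz
near $y_*$ by \eqref{eq:chain}, and $r=o(\Omega(\theta_*,r))$. Otherwise
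$T=T(\theta(y),r)\to\infty$ and eventually $T\le L$, so $z\in B(y,T^{-2})$. The
increment is then at most $(a(y_*,\theta(y_*))+o(1))\Omega(\theta(y),r)$. The ratio
$\Omega(\theta(y),r)/\Omega(\theta_*,r)$ tends to $e^{-b}$ if $\theta_*<1$ and to
$\int_0^1e^{-bs}ds$ if $\theta_*=1$. This limit is at most $1$, and it is $0$ unless
$\theta(y_*)=\theta_*$. This proves (i).

For (ii) intersect the events belonging to the countably many operators
$V_{j_1}\cdots V_{j_k}$, $k\ge0$. If $H>n+\gamma$ on $V$, apply (i) on small closed
balls $E\subset V$, with $k=\lceil\min_EH\rceil-1$ derivatives. It shows that $u$ is
H\"older on $E$ of every order below $\min_EH$. Conversely, suppose that
$H(x)=k+\theta\le n+\gamma$ for some $x\in V$, with $0<\theta\le1$. Take the operator
$V_j^k$ with $V_j(x)\ne0$, for which $a(x,\theta)>0$. Since
$\Omega(\theta,r)/r^\theta\to\infty$, \eqref{eq:main} shows that $u$ is not in
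$C^{k,\theta}_{loc}(V)$, a space that contains $C^{n,\gamma}_{loc}(V)$.
\end{proof}

For $M=\TT^d$, part (ii) contains the upper bound and the sharpness statement of
\cite{Esc}, and it decides the endpoint as well.

\subsection{The existence threshold}

Now let $m$ be smooth and deterministic. For a test function $\phi$ and an integer
$k\ge1$,
\[
 |\langle\lambda_j^{-m}e_j,\phi\rangle|
 =\lambda_j^{-2k}\bigl|\langle e_j,(\kappa^2-\Delta)^k(\lambda_j^{-m}\phi)\rangle\bigr|
 \le C_k\lambda_j^{-2k-\min m}(1+|\log\lambda_j|)^{2k}\|\phi\|_{W^{2k,2}} .
\]
By Weyl's law these bounds are square summable when $k$ is large. The series
\eqref{eq:u} then converges in $W^{-2k,2}(M)$, almost surely and in mean square. It
defines $u$ as a random distribution on all of $M$.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $m$ be smooth and deterministic, $V\subset M$ open and $1\le p<\infty$. If
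\begin{equation}\label{eq:criterion}
 H>0\text{ almost everywhere on }V\qquad\text{and}\qquad\int_VH^{-p/2}<\infty,
\end{equation}
then almost surely $u|_V\in L^p(V)$. Otherwise almost surely $u|_V\notin L^p(V)$. If
\eqref{eq:criterion} fails for $p=1$, then almost surely $u|_V$ is not a finite signed
measure.
\end{theorem}

\begin{proof}
Let $u_N$ be the partial sums of \eqref{eq:u}. Their variances $v_N(x)$ increase to
$v(x)=\sum_j\lambda_j^{-2m(x)}e_j(x)^2$. The heat kernel satisfies
$p_t(x,x)\asymp t^{-d/2}$ for $t\le1$. So formula \eqref{eq:mellin} of the appendix
gives $v\asymp1/H$ on $U_0$ and $v=\infty$ where $H=0$. Comparing terms gives
$v=\infty$ where $H<0$. Thus \eqref{eq:criterion} says that $\int_Vv^{p/2}<\infty$.
When it holds,
\[
 \E\|u_N-u_{N'}\|_{L^p(V)}^p=c_p\int_V|v_N-v_{N'}|^{p/2}\longrightarrow0,
\]
and the limit in $L^p(V)$ coincides with $u|_V$.

For the converse let $\|w\|$ be the supremum of $|\langle w,\phi\rangle|$ over
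$\phi\in C_c^\infty(V)$ with $\|\phi\|_{L^{p'}}\le1$, where $p'$ is the conjugate
exponent. A countable family of $\phi$ suffices. This seminorm equals the $L^p(V)$
norm on $L^p(V)$, and for $p=1$ it is finite on finite measures. Suppose that
$\|u\|<\infty$ with positive probability. As in \cite{Esc}, (G4) gives
$\E\|u\|^p<\infty$. Since $u_N=\E[u\mid W_0,\dots,W_N]$, Jensen's inequality yields
\[
 c_p\int_Vv_N^{p/2}=\E\|u_N\|^p\le\E\|u\|^p .
\]
Monotone convergence now gives \eqref{eq:criterion}.
\end{proof}

For example, suppose that $H$ has a nondegenerate minimum equal to $0$ at $x_0$. Then
$u$ is in $L^p$ near $x_0$ exactly when $p<d$. For $d\ge2$ it is a function there,
unbounded by Theorem~\ref{thm:main}(ii). For $d=1$ it is not even a measure near
$x_0$, although it is continuous on a punctured neighbourhood.

\section{Classical Fields: Explicit Constants and the Two Crossovers}\label{sec:check}

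For $n=0$ and $D=I$, the constant in \eqref{eq:a} does not depend on the point or on
the metric:
\[
 a^2=\frac{2\pi^{(d-1)/2}\,\Gamma(\theta+\frac12)}{(2\pi)^d\,\Gamma(\theta+\frac d2)} .
\]
If $d=1$ and $m\equiv1$, then $u$ is a periodic Ornstein--Uhlenbeck process. Here
$a^2=1/\pi$, and Corollary~\ref{cor:holder} returns L\'evy's modulus
$\sqrt{2r\log(1/r)}$. If $d=2$ and $m\equiv2$, then $u$ is Whittle's field, and its
modulus on any closed surface is $\pi^{-1/2}r\log(1/r)$. If $d=2$ and a H\"older
function $m$ decreases to $1$, the order of the massive free field, then
$\limsup(m-1)u=\sqrt{2/\pi}$ at each boundary point of $\{m>1\}$.

We can now compare \eqref{eq:main} with \eqref{eq:levy}. Assume that $a$ stays away
from $0$. Let $\sigma$ be the largest standard deviation of an increment of
$f_\theta$ of lag at most $r$ in $B(x,T^{-q})$. Lemma~\ref{lem:kernel}(b), with
\eqref{eq:covA} and \eqref{eq:covC}, gives
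\[
 \sigma^2\sim a^2e^{-2b}/\theta\quad\text{in regime (A)},\qquad
 \sigma^2\sim a^2r^2L\int_0^1e^{-2bs}ds\quad\text{in regime (C)}.
\]
For $b>0$ the ratio $a\Omega/(\sigma\sqrt{2dL})$ therefore tends to \eqref{eq:factorA}
in regime (A) and to \eqref{eq:factorC} in regime (C). It tends to $1$ in regime (B),
and in regime (C) with $b\le0$.

\section{Conclusion}

The H\"older exponent $m(x)-d/2$ of a variable-order Mat\'ern field is the leading
part of an exact law that holds on every closed manifold. For $m\in C^{n,1}$, the
extreme increments of an $n$-th derivative near $x$ are determined to first order,
as the depth grows, by the number $H(x)$ and the principal symbol of the derivative.
One gauge describes the blow-up at $H=n$, the range of L\'evy type above it, and the
appearance of the next derivative at $H=n+1$. For smooth $m$, the integrability of
$H^{-1/2}$ decides whether the field remains a function across a null set on which
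$H$ touches zero.

Two questions are left open. Our asymptotics are of first order, and the
fluctuations around them should also change across the two layers. Moreover, we
have treated only the fields \eqref{eq:u}. It would be useful to know whether the
same gauge governs the nonlocal models of \cite{R1,R2}.

\appendix
\section{Kernel Estimates and Gaussian Extremes}

\subsection{Comparison with a stationary field}

Given $x$ and $0<\theta\le3/2$, put $\mu=n+\theta+d/2$ and
\[
 F(v)=\frac{2(2\pi)^{-d}}{\Gamma(\mu)}\int_{\RR^d}P_x(\xi)^2e^{-|\xi|^2+iv\cdot\xi}\,d\xi .
\]
These functions are even and positive definite, and they form a bounded subset of the
Schwartz class. Let $g$ be the continuous stationary Gaussian field on $\RR^d$ with
\begin{equation}\label{eq:g}
 \Cov(g(y),g(z))=\int_0^1\ell^{2\theta}F\Bigl(\frac{y-z}\ell\Bigr)\frac{d\ell}\ell .
\end{equation}
It satisfies $\E(g(y)-g(z))^2\le C\|F\|_{C^2}\psi_\theta(|y-z|)^2$.

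\begin{lemma}[Covariance estimates]\label{lem:kernel}
There are $\rho_0,C>0$ such that the following holds for $0<\theta\le3/2$.
\begin{enumerate}
\item[(a)] The field $X_{n+\theta}$ has a $C^n$ version. For all $y,z\in M$,
\[
 \E f_\theta(y)^2\le C/\theta,\qquad
 \E(f_\theta(y)-f_\theta(z))^2\le C\psi_\theta(\dist(y,z))^2 .
\]
\item[(b)] Use normal coordinates at $x$. Let $y,z,y',z'$ have norm at most
$\rho\le\rho_0$, with $|y-z|,|y'-z'|\le r\le e^{-2}$. Then
$\Cov(f_\theta(y)-f_\theta(z),f_\theta(y')-f_\theta(z'))$ differs from the same
expression for $g$ by at most $C(\rho+T^{-1/2})\psi_\theta(r)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_t$ be the kernel of $e^{t\Delta}$. The covariance of $X_{n+\theta}$ is
\begin{equation}\label{eq:mellin}
 \sum_j\lambda_j^{-2\mu}e_j(y)e_j(z)
 =\frac2{\Gamma(\mu)}\int_0^\infty\ell^{2\mu}e^{-\kappa^2\ell^2}p_{\ell^2}(y,z)\frac{d\ell}\ell .
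\end{equation}
On the diagonal this identity holds in $[0,\infty]$ for every $\mu>0$. We use the heat
kernel expansion \cite[Theorem~2.30]{BGV} in the following form. For each $k$ there
is a smooth function $A(t,y,z)$, polynomial in $t$, with $A(0,y,y)=1$, such that
\[
 p_t(y,z)-(4\pi t)^{-d/2}e^{-\dist(y,z)^2/4t}A(t,y,z)
\]
is bounded in $C^k$ near the diagonal, uniformly for $t\le1$. Away from the diagonal,
and for $t\ge1$, the kernel itself is bounded in $C^k$. We take $k=2n+2$.

In normal coordinates, Taylor's formula gives
$\dist(y,z)^2=\langle G(y,z)(y-z),y-z\rangle$. Here $G$ is smooth, $G(0,0)=I$, and
$G\ge I/2$ if $\rho_0$ is small. Up to a term that is $O(\ell^d)$ in $C^k$, we have
\[
 \ell^de^{-\kappa^2\ell^2}p_{\ell^2}(y,z)=\Psi\Bigl(\ell,y,z,\frac{y-z}\ell\Bigr),\qquad
 \Psi(\ell,y,z,v)=\frac{e^{-\kappa^2\ell^2}A(\ell^2,y,z)}{(4\pi)^{d/2}}\,e^{-\langle G(y,z)v,v\rangle/4}.
\]
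Every derivative of $\Psi$ is bounded, uniformly in $x$, $v$ and $\ell\le1$. So the
derivatives of $\ell^{2\mu}p_{\ell^2}$ of order at most $2n$ are $O(\ell^{2\theta})$.
Hence \eqref{eq:mellin} is $C^{2n}$, and $X_{n+\theta}$ is $n$ times differentiable in
mean square. Moreover
\[
 \Cov(f_\theta(y),f_\theta(z))=\int_0^1\ell^{2\theta}K_\ell(y,z)\frac{d\ell}\ell+K_\infty(y,z),
 \qquad K_\ell=\frac{2\ell^{2n+d}e^{-\kappa^2\ell^2}}{\Gamma(\mu)}D_yD_zp_{\ell^2},
\]
where $K_\infty$, the contribution of $\ell\ge1$, is bounded in $C^2$.

For $i=0,1$, $\ell\le1$ and $|y|,|z|\le\rho$, we claim that
\begin{equation}\label{eq:K}
 \Bigl|\nabla_y^i\nabla_z^i\Bigl[K_\ell(y,z)-F\Bigl(\frac{y-z}\ell\Bigr)\Bigr]\Bigr|
 \le C\ell^{-2i}(\rho+\ell).
\end{equation}
Indeed, a derivative costs a factor $\ell^{-1}$ only when it falls on the argument $v$
of $\Psi$. Terms in which fewer than $2n+2i$ derivatives do so contribute
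$O(\ell^{1-2i})$, as does the remainder of the expansion. In the other terms, replace
$(\ell,y,z)$ by $(0,0,0)$ in the first three arguments of $\Psi$ and in the
coefficients of $D$. This costs $C\ell^{-2i}(\rho+\ell)$. Finally
\[
 \frac{2(-1)^n}{\Gamma(\mu)}P_x(\partial_v)^2\bigl[(4\pi)^{-d/2}e^{-|v|^2/4}\bigr]=F(v),
\]
which proves \eqref{eq:K}.

A double difference of a kernel, with both steps at most $r$, is bounded by four times
its supremum. It is also bounded by $Cr^2$ times the supremum of its mixed second
derivatives. With \eqref{eq:K} and \eqref{eq:psi}, this gives the bounds in (a) for
$\dist(y,z)\le\rho_0$. For more distant points the variance bound suffices, because
$\psi_\theta(\rho_0)^2\ge c/\theta$. These bounds hold for every $D$. By Kolmogorov's
criterion all mean square derivatives of order at most $n$ have continuous versions.
They are also weak derivatives, so there is a $C^n$ version.

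In the same way, for any $\eta\in(0,1)$ the error in (b) is at most
\[
 C\int_0^1\ell^{2\theta}\min\{1,r^2/\ell^2\}(\rho+\ell)\frac{d\ell}\ell+Cr^2
 \le C(\rho+\eta)\psi_\theta(r)^2+Cr^2/\eta .
\]
Take $\eta=T^{-1/2}$ and use $r^2\le C\psi_\theta(r)^2/T$.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}[Chaining]\label{lem:chaining}
Let $E$ be $M$ or a Euclidean ball in $\RR^d$ of radius at most $1$, and let
$0<\theta\le3/2$. Let $Y$ be a continuous Gaussian field on $E$ with
$\E(Y(y)-Y(z))^2\le\psi_\theta(\dist(y,z))^2$. Then for $r\le e^{-2}$,
\[
 \E\,\omega(Y;E,r)\le C\psi_\theta(r)\sqrt{L+1/\theta}.
\]
\end{lemma}

\begin{proof}
Put $r_j=re^{-j/\theta}$. Let $\pi_j$ map each point to a nearest point of an
$r_j$-net with at most $Cr_j^{-d}$ elements. If $\dist(y,z)\le r$, then
$\dist(\pi_0y,\pi_0z)\le3r$. Also $\dist(\pi_{j+1}y,\pi_jy)\le2r_j$. Telescoping and
(G1) bound the expectation by
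$C\sum_{j\ge0}\psi_\theta(r_j)\sqrt{L+(j+1)/\theta}$. By Lemma~\ref{lem:gauge}(i),
$\psi_\theta(r_j)\le Ce^{-j/2}\psi_\theta(r)$.
\end{proof}

Consider a rooted tree of depth $J$ in which each internal vertex has $e^\Lambda\ge2$
children. Put independent $N(0,\sigma_j^2)$ labels on the vertices of depth
$j=1,\dots,J$, with $\sigma_j>0$. Let $Z_v$ be the sum of the labels on the path to the
leaf $v$, and let $Z^*=\max_vZ_v$. We say that two leaves \emph{split at depth $i$} if
their last common ancestor has depth $i\in\{0,\dots,J\}$. In that case
$\E(Z_v-Z_{v'})^2=2\sum_{j>i}\sigma_j^2$. The next lemma collects known features of the
generalized random energy model \cite{CCP,BK} in the form we need.

\begin{lemma}[Trees]\label{lem:tree}
Put $\varphi(w)=2w$ for $0\le w\le1$ and $\varphi(w)=1+w^2$ for $w\ge1$. In
\textup{(b)} and \textup{(c)}, $J$ and the $\sigma_j$ are fixed and $\Lambda\to\infty$.
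\begin{enumerate}
\item[(a)] If $\sigma_1\ge\dots\ge\sigma_J$ and $t>0$, then
\[
 \tfrac12\log\E e^{t\osc Z}\le\log\E e^{tZ^*}
 \le\Lambda\sum_j\varphi\bigl(t\sigma_j/\sqrt{2\Lambda}\bigr).
\]
\item[(b)] For fixed $w_j\ge1$,
$\PP\bigl(Z^*\ge\sqrt{2\Lambda}\sum_j\sigma_jw_j\bigr)
\ge\exp\bigl(-\Lambda\sum_j(w_j^2-1)-o(\Lambda)\bigr)$.
\item[(c)] The ratio $\E Z^*/\sqrt{2\Lambda}$ tends to $\sum_j\sigma_j$ if $(\sigma_j)$ is
nonincreasing, and to $(J\sum_j\sigma_j^2)^{1/2}$ if it is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $e^{t\max Z}$ increases with the labels and $e^{-t\min Z}$ decreases. By
Harris's inequality \cite[Theorem~2.15]{BLM} they are negatively correlated, and
symmetry gives the first inequality in (a). For the second, use induction on $J$.
Bounding the maximum over the first generation by a sum adds
$\Lambda+t^2\sigma_1^2/2$ to the bound for a subtree. This proves the claim for
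$t\ge t_1:=\sqrt{2\Lambda}/\sigma_1$. On $[0,t_1]$ the claimed bound is linear in $t$,
while $\log\E e^{tZ^*}$ is convex and vanishes at $0$. So the claim holds there too.

Following the child with the largest label at each step gives
$Z^*\ge\sum_j\sigma_jG_j$, where the $G_j$ are independent maxima of $e^\Lambda$
independent standard normal variables. For $w\ge1$,
\[
 \PP(G_j\ge w\sqrt{2\Lambda})\ge\tfrac12\min\bigl\{1,e^\Lambda\,\PP(W_0\ge w\sqrt{2\Lambda})\bigr\}
 =e^{-\Lambda(w^2-1)-o(\Lambda)},
\]
which gives (b).

In the nonincreasing case of (c), the same path gives the lower bound, and (a) with
$t\to0$ gives the upper bound. In the nondecreasing case, the upper bound is (G1) for
$e^{J\Lambda}$ variables. For the lower bound, apply (G2) to compare with the tree of
constant variance $\bar\sigma^2=J^{-1}\sum_j\sigma_j^2$. This is possible because
$\sum_{j>i}\sigma_j^2\ge(J-i)\bar\sigma^2$.
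\end{proof}

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}

Lemmas~\ref{lem:kernel}(a) and~\ref{lem:chaining}, the latter with $r=e^{-2}$, give
$\E\|X_{n+\theta}\|_{C^n}\le C/\theta$ for $\theta\le3/2$. The partial sums of
\eqref{eq:X} are conditional expectations of $X_s$. By martingale convergence, almost
surely they converge in $C^n(M)$ for all rational $s\in(n,n+1]$. By Abel summation, a
Dirichlet series with coefficients in a Banach space that converges at $s_0$ converges
locally uniformly on $\operatorname{Re}s>s_0$. This gives the first assertion and
justifies termwise differentiation in $s$.

Let $n<s_0\le n+3/2$, $0<\eps\le1$ and $s\in[s_0+\eps,s_0+3\eps]$. The series for
$\partial_s^kX_s$ is that for $X_{s_0}$ with multipliers
$(-\log\lambda_j)^k\lambda_j^{s_0-s}=O(\eps^{-k})$. Bound the supremum of
$\|\partial_sX_s\|$ on the interval by its value at an endpoint plus the integral of
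$\|\partial_s^2X_s\|$. Then (G3) gives, for any continuous seminorm on $C^n(M)$,
\begin{equation}\label{eq:contraction}
 \Bigl(\E\sup_{s_0+\eps\le s\le s_0+3\eps}\|\partial_sX_s\|^p\Bigr)^{1/p}
 \le C_p\,\eps^{-1}\,\E\|X_{s_0}\| .
\end{equation}

Take the $C^n$ norm, $\eps=2^{-i}$ and $s_0=n+\eps$. The supremum exceeds
$\eps^{-9/4}$ with probability at most $C\eps^{1/4}$. The Borel--Cantelli lemma gives
\eqref{eq:d1} for small $\theta$, and continuity gives it for the remaining $\theta$.

We turn to \eqref{eq:d2}. If $L>T$, then $\theta=1+1/T$ and $\Omega\asymp rT$. Here
\eqref{eq:d1}, with $n+1$ in place of $n$, bounds the left side by $CrT^{9/4}$, as
required.

Among the pairs $(\theta,r)$ with $L\le T$ and $N\le T<N+1$, choose $O(N^5)$ that are
$N^{-2}$-dense in the coordinates $(\theta,L)$. For each chosen $(\theta_0,r_0)$ apply
\eqref{eq:contraction} with $\eps=1/(4N)$, $s_0=n+\theta_0-2\eps$ and the seminorm
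$\omega(D\,\cdot\,;M,\frac54r_0)$. For large $N$ we have $\theta_0-2\eps\ge\theta_0/3$
and $\eps\log(1/r_0)\le1$. Hence $\psi_{\theta_0-2\eps}(r_0)\le C\psi_{\theta_0}(r_0)$
by \eqref{eq:psi}. By Lemma~\ref{lem:chaining}, the right side of
\eqref{eq:contraction} is at most $C_pN\Omega(\theta_0,r_0)$. With $p=28$, the supremum
exceeds $N^{5/4}\Omega(\theta_0,r_0)$ with probability $O(N^{-7})$. The Borel--Cantelli
lemma and Lemma~\ref{lem:gauge}(iii) give \eqref{eq:d2}. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

Passing to subsequences, we may assume that $x$ and $\theta$ converge and that one of
the regimes (A), (B), (C) holds. Let $a$ denote the limit of $a(x,\theta)$. In normal
coordinates $B=B(x,\rho)$ is a Euclidean ball, on which
$\dist(y,z)=(1+O(\rho))|y-z|$. By Lemma~\ref{lem:gauge}(iii) we may measure lags with
the Euclidean distance.

\medskip\noindent\emph{Reduction to the stationary field.}
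Fix $R\ge1$ and put $r_*=re^{-R/\theta}$. Let $I$ be a maximal $r_*$-separated subset of
$\{(y,z)\in B^2:|y-z|\le r\}$. Comparing volumes gives
\begin{equation}\label{eq:count}
 \log|I|\le dL+2dR/\theta+C=O(T).
\end{equation}
For $Y=f_\theta$ or $Y=g$ write $S_I(Y)=\max_I(Y(y)-Y(z))$. By
Lemmas~\ref{lem:chaining} and~\ref{lem:gauge}(i),
\begin{equation}\label{eq:discrete}
 0\le\E\,\omega(Y;B,r)-\E S_I(Y)\le2\,\E\,\omega(Y;B,r_*)\le Ce^{-R/4}\Omega,
\end{equation}
with $C$ independent of $R$. Lemma~\ref{lem:kernel}(b), \eqref{eq:count} and (G2), used
in both directions, give
\[
 \E S_I(f_\theta)-\E S_I(g)=o\bigl(\psi_\theta(r)\sqrt T\bigr)=o(\Omega).
\]
Since $R$ is arbitrary in \eqref{eq:discrete}, it remains to prove, for fixed $R$, that
\begin{equation}\label{eq:goal}
 \E S_I(g)\le(a+o(1))\Omega,\qquad \E\,\omega(g;B,r)\ge(a-o(1))\Omega .
\end{equation}
If $a=0$, then $\|F\|_{C^2}\to0$ and \eqref{eq:goal} follows from
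Lemma~\ref{lem:chaining}. From now on $a>0$.

Two devices will be used in regimes (A) and (C). First, if $\Phi$ is $F$ or one of its
second derivatives, then
\begin{equation}\label{eq:cutoff}
 \int_0^\infty\bigl|\Phi(h/\ell)-\Phi(0)\mathbf 1_{\{\ell\ge|h|\}}\bigr|\frac{d\ell}\ell\le C,
\end{equation}
because the integrand is at most $C\min\{|h|/\ell,\ell/|h|\}$.

Second, given a cube of side $\varrho$ and integers $k,J$, we form two trees with
$e^\Lambda=k^d$. The \emph{full tree} is obtained by dividing into $k^d$ equal subcubes,
$J$ times in succession. Each point is assigned to a leaf containing it. Points whose
leaves split at depth $i$ are at distance at most $\sqrt d\,\varrho k^{-i}$. The
\emph{sparse tree} is obtained by dividing into $(2k)^d$ equal subcubes at each step and
keeping those whose indices are all even. Its leaves are identified with their centres.
Distinct leaves that split at depth $i$ are at distance at least $\varrho(2k)^{-i-1}$.

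\medskip\noindent\emph{Regime \textup{(A)}: set-up.}
Polar coordinates give $F(0)\to a^2$. Put $\tilde g=\sqrt\theta\,g/a$. By \eqref{eq:g} and
\eqref{eq:cutoff}, uniformly on $B$,
\begin{equation}\label{eq:covA}
 \Cov(\tilde g(y),\tilde g(z))=\tfrac12\bigl(1-|y-z|^{2\theta}\bigr)+o(1).
\end{equation}
Let $r'=\min\{r,\rho\}$. Since $\theta\log(1/\rho)\to0$, both $\theta\log(1/r')$ and
$\theta\log(\rho/r')$ tend to $b$. Write $\tau=\tau(b)$. Fix $\delta>0$ and $J$, and take
\[
 k=\lceil e^{\delta/\theta}\rceil,\qquad \Lambda\sim d\delta/\theta,\qquad
 \sigma_j^2=\int_{(j-1)\delta}^{j\delta}e^{-2(b+s)}ds .
\]
Thus $e^{-j\delta}\le e^b\sigma_j/\sqrt\delta\le e^{-(j-1)\delta}$. In terms of
$\sqrt\theta\,\tilde g$, the limit required in \eqref{eq:goal} is
$2\sqrt{2d}\,e^{-b}\cosh\tau$.

\medskip\noindent\emph{Regime \textup{(A)}: upper bound.}
There is a family of $N\le C(\rho/r')^d$ cubes $Q$ of side $6r'$ such that each pair in
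$I$ lies in one of them. Let $\osc_Q$ be the oscillation of $\tilde g$ over those
endpoints of pairs in $I$ that lie in $Q$. Then $S_I(\tilde g)\le\max_Q\osc_Q$.

Use the full tree of $Q$. If the leaves of $y$ and $z$ split at depth $i$, then
\eqref{eq:covA} gives, eventually,
\[
 \E(\tilde g(y)-\tilde g(z))^2\le e^{-2(b+i\delta)}+o(1)\le\E(Z_y-Z_z)^2+\eps,
 \qquad\eps:=2e^{-2J\delta}.
\]
Add independent $N(0,\eps/2)$ variables to the $Z_y$ and apply (G2) with
$\Phi(v)=e^{tv}$. Lemma~\ref{lem:tree}(a) bounds the contribution of the tree, and (G1)
that of the added variables:
\[
 \log\E e^{t\osc_Q}\le2\Lambda\sum_j\varphi\bigl(t\sigma_j/\sqrt{2\Lambda}\bigr)
 +2t\sqrt{\eps\log(2|I|)}+t^2\eps/2 .
\]
Now use $\E\max_Q\osc_Q\le t^{-1}\log\sum_Q\E e^{t\osc_Q}$ with
$t=\sqrt{2d/\theta}\,e^{b+\tau}$. This yields
\[
 \limsup\sqrt\theta\,\E S_I(\tilde g)
 \le\sqrt{d/2}\;e^{-b-\tau}\Bigl[b+2\delta\sum_{j\ge0}\varphi(e^{\tau-j\delta})\Bigr]+C_{R,b}\,e^{-J\delta}.
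\]
Let $J\to\infty$ and then $\delta\to0$. The bracket tends to
\[
 b+2\int_0^\infty\varphi(e^{\tau-s})\,ds=b+2\tau+e^{2\tau}+3=2e^{2\tau}+2 .
\]
The upper limit is therefore at most $2\sqrt{2d}\,e^{-b}\cosh\tau$.

\medskip\noindent\emph{Regime \textup{(A)}: lower bound.}
Choose $N\ge1$ cubes $Q\subset B$ of diameter $r'/2$, at mutual distances at least $r'$,
with $N\asymp(\rho/r')^d$. In two opposite corners of each $Q$ take subcubes of one third
its side, and build their sparse trees. Consider the increments
$Y(y,z)=\tilde g(y)-\tilde g(z)$, where $y$ is a leaf of the first tree and $z$ is a leaf
of the second tree of the same $Q$. There are $e^{O(1/\theta)}$ of them, and each has lag
at most $r$.

Multiplying a distance by a factor bounded above and below changes \eqref{eq:covA} by
$o(1)$. Two increments therefore have covariance $o(1)$ whenever the four distances from
an endpoint of one to an endpoint of the other are comparable. Apply this to $Y(y,z)$ and
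$Y(y',z')$ for different cubes, and to $\tilde g(y)-\tilde g(y')$ and
$\tilde g(z)-\tilde g(z')$ within one cube. We obtain
\[
 \E(Y(y,z)-Y(y',z'))^2=o(1)+
 \begin{cases}2e^{-2b}&\text{for different cubes},\\
 |y-y'|^{2\theta}+|z-z'|^{2\theta}&\text{for the same cube}.\end{cases}
\]
Distinct leaves that split at depth $i$ satisfy
$|y-y'|^{2\theta}\ge e^{-2\delta}e^{-2(b+i\delta)}-o(1)$. Put independent copies
$Z^Q,\tilde Z^Q$ of $Z$ on the $2N$ trees. Up to $o(1)$, the squared distances above
dominate those of $e^{-\delta}(Z^Q_y+\tilde Z^Q_z)$. By (G2),
\[
 \E\,\omega(\tilde g;B,r)\ge e^{-\delta}\,\E S-o(\theta^{-1/2}),\qquad
 S:=\max_Q\bigl(\max Z^Q+\max\tilde Z^Q\bigr).
\]

Take $w_j=\max\{1,e^{\tau-j\delta}\}$. Then
\[
 2\delta\sum_j(w_j^2-1)\le2\int_0^\tau(e^{2(\tau-s)}-1)\,ds=b .
\]
By Lemma~\ref{lem:tree}(b), a given cube reaches the level
$v=2\sqrt{2\Lambda}\sum_j\sigma_jw_j$ with probability at least $e^{-(db+o(1))/\theta}$.
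There are $N=e^{(db+o(1))/\theta}$ independent cubes, so $\PP(S\ge v)\ge e^{-o(1/\theta)}$.
The variances in $S$ are at most $1$, and (G1) forces $\E S\ge v-o(\theta^{-1/2})$. Hence
\[
 \liminf\sqrt\theta\,\E\,\omega(\tilde g;B,r)\ge2\sqrt{2d}\,e^{-b-\delta}\,\delta\sum_{j=1}^Je^{-j\delta}w_j .
\]
Let $J\to\infty$ and then $\delta\to0$. Since
$\int_0^\infty e^{-s}\max\{1,e^{\tau-s}\}\,ds=\cosh\tau$, this proves \eqref{eq:goal} in
regime (A).

\medskip\noindent\emph{Regime \textup{(B)}.}
We have $\E(g(h)-g(0))^2=2\int_0^1\ell^{2\theta}(F(0)-F(h/\ell))\,d\ell/\ell$. Extending the
integral to $(0,\infty)$ adds $O(|h|^2/(1-\theta))$ and produces
\[
 2(2\pi)^{-d}\int_{\RR^d}(1-\cos h\cdot\xi)\frac{P_x(\xi)^2}{|\xi|^{2\mu}}\,d\xi
 =\frac{\pi\,(2\pi)^{-d}}{\Gamma(1+2\theta)\sin\pi\theta}\int_{S^{d-1}}P_x(\xi)^2|h\cdot\xi|^{2\theta}\,d\xi .
\]
Let $\sigma^2$ be the maximum of $\E(g(h)-g(0))^2$ over $|h|\le r$. Since
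$r^{2-2\theta}\to0$, the added term is negligible, and $\sigma\sqrt{2dL}\sim a\Omega$. In
this regime $1/\theta=o(L)$, so \eqref{eq:count} and (G1) give the upper bound.

For the lower bound fix a maximising $h$ and $\eps\in(0,1)$. Choose
$e^{(d(1-\eps)+o(1))L}$ points $y$ with $|y|\le\rho/2$ at mutual distances at least
$r^{1-\eps}$. If two of them differ by $v$, the corresponding increments $g(y+h)-g(y)$
have covariance bounded in absolute value by
\[
 Cr^2\int_0^1\ell^{2\theta-2}\min\Bigl\{1,\frac{\ell^2}{|v|^2}\Bigr\}\frac{d\ell}\ell
 =C\frac{r^2}{|v|^2}\psi_\theta(|v|)^2
 \le C\Bigl(\frac r{|v|}\Bigr)^{2-2\theta}\psi_\theta(r)^2 .
\]
This is at most $Ce^{-2\eps(1-\theta)L}\sigma^2=o(\sigma^2)$. Comparison with independent
variables through (G2) gives
$\E\,\omega(g;B,r)\ge(1-o(1))\sigma\sqrt{2d(1-\eps)L}$. Let $\eps\to0$.

\medskip\noindent\emph{Regime \textup{(C)}.}
Let $\Sigma=-\nabla^2F(0)$. By polar coordinates, its largest eigenvalue tends to $a^2$.
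For $y\in B$ and $|e|\le1$ put $Y(y,e)=(g(y+re)-g(y))/(r\sqrt L)$. We claim that, uniformly,
\begin{equation}\label{eq:covC}
 \Cov(Y(y,e),Y(y',e'))=\langle\Sigma e,e'\rangle\int_0^{s_{yy'}}e^{-2bs}ds+o(1),\qquad
 s_{yy'}=\min\Bigl\{1,\frac{\log(1/|y-y'|)}L\Bigr\}.
\end{equation}
The scales $\ell<r$ in \eqref{eq:g} contribute $O(r^{2\theta-2}/L)=o(1)$. The other scales
contribute an average of
\[
 -\frac1L\int_r^1\ell^{2\theta-2}\langle\nabla^2F(w/\ell)e,e'\rangle\frac{d\ell}\ell
\]
over points $w$ within $2r$ of $y-y'$. The factor $\ell^{2\theta-2}$ is bounded on $[r,1]$,
and $\max\{|w|,r\}\asymp\max\{|y-y'|,r\}$. So \eqref{eq:cutoff} and the substitution
$\ell=e^{-sL}$ give \eqref{eq:covC}.

Fix $J$ and take
\[
 k=\lceil e^{L/J}\rceil,\qquad\Lambda\sim dL/J,\qquad
 \sigma_j^2=\int_{(j-1)/J}^{j/J}e^{-2bs}ds .
\]
For the upper bound write the increments indexed by $I$ in the form $r\sqrt L\,Y(y,e)$.
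Divide them into $O(J^d)$ classes, within each of which $e$ varies by at most $1/J$. Use
the full tree of a unit cube containing $B$. A split at depth $i$ implies
$s_{yy'}\ge i/J-o(1)$. Within one class, therefore,
\[
 \E(Y(y,e)-Y(y',e'))^2\le a^2\,\E(Z_y-Z_{y'})^2+C/J+o(1).
\]
Applying (G2) within the classes and (G1) across them gives
\[
 \E S_I(g)/(r\sqrt L)\le a\,\E Z^*+C\sqrt{L/J}+o(\sqrt L).
\]

For the lower bound let $e$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue.
Use the sparse tree of a cube of side $c\rho$ inside $\{|y|\le\rho/2\}$. For distinct
leaves, a split at depth $i$ implies $s_{yy'}\le(i+1)/J+o(1)$. Hence
\[
 \E(Y(y,e)-Y(y',e))^2\ge a^2\,\E(Z_y-Z_{y'})^2-C/J-o(1),
\]
and (G2) gives $\E\,\omega(g;B,r)/(r\sqrt L)\ge a\,\E Z^*-C\sqrt{L/J}-o(\sqrt L)$.

By Lemma~\ref{lem:tree}(c), $\E Z^*/\sqrt{2dL}$ tends to $J^{-1/2}\sum_j\sigma_j$ if
$b\ge0$ and to $(\sum_j\sigma_j^2)^{1/2}$ if $b\le0$. In either case the limit tends to
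$\chi(b)$ as $J\to\infty$. This proves \eqref{eq:goal} in regime (C) and completes the
proof. \qed

\end{document}
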